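# Optimal Compression of Gram Matrices: A Critical Distortion and Discrete Spectra Beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed learning of Gaussian processes, each machine holds a diagonal block of the gram matrix. Existing schemes quantize the data points and let the receiver form inner products. We ask what an optimal description of the block itself looks like. For $n$ Gaussian points in dimension $d$ proportional to $n$, with general covariance, we determine the limiting rate-distortion function and find a phase transition at an explicit distortion. For white data with $d\ge n$, the critical mean squared error per entry is $(d^{1/3}-n^{1/3})^3$. Below it, the Shannon lower bound is asymptotically exact, and the optimal reconstruction has a continuous spectrum. Above it, the limiting spectrum of every optimal reconstruction is purely atomic. In neither phase is it optimal to output the gram matrix of Gaussian reproduction points.

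## 1 Introduction

Kernel methods see their inputs only through the gram matrix. When data are spread over a network, the cost of learning therefore depends on how many bits are needed to move this matrix.

Tavassolipour, Motahari and Manzuri Shalmani [1] studied this cost for Gaussian processes (GPs). They split the gram matrix into the receiver's block $G_{11}$, the cross block $G_{12}$ and the sender's block $G_{22}$. They showed that $G_{12}$ is conveyed optimally by quantizing the sender's points with reverse water-filling. The block $G_{22}$ is then filled in by a Nyström approximation. Its rank is at most the number of points at the receiver, so it fails when the sender has many more points in high dimension. In that case $G_{22}$ has to be transmitted.

The sender knows $G_{22}$ exactly and need not describe any points. This paper determines what it should describe. At low distortion the answer is a free deconvolution of the spectrum of $G_{22}$. At higher distortion, if $d>n$ and the limiting spectrum is connected, it is a decomposition of $\mathbb R^n$ into large subspaces, with one number for each.

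Several works treat nearby problems. Ordentlich and Polyanskiy [2] found the distortion-rate function for a product of two independent, separately compressed Gaussian matrices, and Lifar et al. [3] approach the water-filling limit with practical codes. Closest to us, Mao and Zhang [4], building on Lee, Wu and Bresler [5], proved a lower bound of order $n\min(n,d)\log(1/D)$ for the rate of a white Wishart matrix. They used the Shannon lower bound for $d\ge n$, and asked for the sharp constant when $d<n=O(d)$. We obtain the whole limiting curve, the exact range where the Shannon bound is tight, and that constant.

For scalar sources, Fix [6] and Rose [7] used analyticity to show that the optimal reproduction is discrete when the Shannon bound is not tight. We borrow this idea. The conclusion here is of a different kind, since it concerns coinciding eigenvalues within a single reproduction matrix. The required analyticity must also be proved after the dimension has gone to infinity.

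Our main tool is the spherical integral [8]–[11], which also appears in matrix denoising [12]. Free entropy has been related to description length at vanishing resolution [13], [14]. Bercovici and Voiculescu [15] discovered that free convolutions can be factored in ways that have no classical analogue, and Hotta et al. [16] study laws with a negative semicircular part. Our low-distortion phase uses laws of this type.

Section 2 collects the background and Section 3 states the problem. Section 4 contains the theorems and their proofs. Section 5 draws consequences for GP learning, and Section 6 evaluates the formulas for white data.

## 2 Gram Matrices and Free Convolution

For a symmetric $n\times n$ matrix $M$, let $\operatorname{sp}M$ be its empirical eigenvalue law. We write $W_1,W_2$ for the Wasserstein distances and $O$ for a Haar orthogonal matrix. Logarithms are natural. For a compactly supported law $\mu$, put

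$$g_\mu(z)=\int\frac{d\mu(a)}{z-a},\qquad \Sigma(\mu)=\iint\log|a-a'|\,d\mu(a)\,d\mu(a'),\qquad \mathcal D_\mu f(a)=\int\frac{f(a)-f(a')}{a-a'}\,d\mu(a').$$

Let $K_\mu$ be the inverse of $g_\mu$ near infinity, and let $\sigma_t$ be the semicircle law of variance $t$. The free convolution $\nu\boxplus\sigma_t$ is defined by $K_{\nu\boxplus\sigma_t}(w)=K_\nu(w)+tw$. Let $Z_t$ be the symmetric matrix with density proportional to $\exp(-\frac n{4t}\operatorname{tr}Z^2)$. We use four known facts.

**(F1)** [17] The law $\nu\boxplus\sigma_t$ has a continuous density, which is at most $1/(\pi\sqrt t)$ and is analytic where positive. Its Cauchy transform extends continuously to the closed upper half-plane.

**(F2)** [18] Suppose $\|B_n\|$ is bounded and $\operatorname{sp}B_n\to\nu$. Then $\operatorname{sp}(B_n+Z_t)\to\nu\boxplus\sigma_t$. By Gaussian concentration, a fixed deviation in $W_1$ has probability $e^{-\Omega(n^2)}$.

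**(F3)** [9] The quantity $\mathcal S_n(M,B)=n^{-2}\log\mathbb E\exp(n\operatorname{tr}OMO^TB)$ converges when the spectra are bounded and converge weakly. The limit depends only on the two limit laws. The elementary bound

$$|\mathcal S_n(M,B)-\mathcal S_n(M',B)|\le\|B\|\,W_1(\operatorname{sp}M,\operatorname{sp}M') \tag{1}$$

makes the convergence uniform, and removes any need to assume finite $\Sigma$.

**(F4)** [19] As $n\to\infty$ and then $\epsilon\to0$,

$$n^{-2}\log\mathbb P\{W_1(\operatorname{sp}Z_t,\mu)<\epsilon\}\to\ell(t)-\frac1{4t}\int a^2d\mu,\qquad \ell(t):=\tfrac12\Sigma(\mu)+\tfrac38-\tfrac14\log t.$$

The usual statement is for the weak topology. It passes to $W_1$ by exponential tightness of the second moment.

## 3 Problem Definition

The sender holds $X=[x_1,\dots,x_n]$, with independent columns $x_i\sim\mathcal N(0,Q)$ in $\mathbb R^d$. We assume that $d/n\to c\in(0,\infty)$, that the eigenvalues of $Q$ stay in a compact subset of $(0,\infty)$, and that $\operatorname{sp}Q\to H$. The source is

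$$A=G_{22}/n=X^TX/n.$$

Its law is invariant under orthogonal conjugation. By the Marchenko–Pastur theorem, $\mathbb E\,W_2^2(\operatorname{sp}A,\mu)\to0$, where

$$K_\mu(w)=\frac1w+c\int\frac{\lambda\,dH(\lambda)}{1-\lambda w}. \tag{2}$$

The only possible atom of $\mu$ is at zero, with mass $(1-c)_+$ [20]. Let $[a_-,a_+]$ be the convex hull of its support, and let $D_{\max}=c\int\lambda^2dH$ be its variance.

A symmetric reconstruction $B$ has distortion $\Delta(A,B)=n^{-1}\|A-B\|_F^2$. Thus distortion $D$ means a mean squared error of $nD$ per inner product, which is the criterion of [1]. Define

$$R_n(D)=n^{-2}\inf\{I(A;B):\ \mathbb E\,\Delta(A,B)\le D\}.$$

Every prefix code needs at least $n^2R_n(D)$ nats on average, even if its encoder sees $X$. For a single block, $n^2R_n(D)+O(\log n)$ nats suffice [21].

**Definition 1.** A sequence of reconstructions $B_n$ is *optimal at $D$* if $\limsup\mathbb E\,\Delta(A,B_n)\le D$ and $n^{-2}I(A;B_n)-R_n(D)\to0$.

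We seek the limit of $R_n$ and the spectra of optimal sequences.

## 4 Transmission of the Gram Matrix

### 4.1 Compression

Let $a_i$ be the $(i-\frac12)/n$ quantile of $\mu$, and put $A_0=O\operatorname{diag}(a_i)O^T$. For $t>0$, define

$$F_{n,t}(B)=-n^{-2}\log\mathbb E\exp\Big(-\frac n{4t}\|A_0-B\|_F^2\Big).$$

By (F3), $F_{n,t}(B)$ converges to a limit $F_t(\nu)$ when $B$ is bounded and $\operatorname{sp}B\to\nu$.

Let $B^\flat$ be obtained by clipping the eigenvalues of $B$ to $[a_-,a_+]$. Clipping is the Euclidean projection onto a convex set containing every value of $A_0$. Hence

$$F_{n,t}(B)\ge F_{n,t}(B^\flat)+\Delta(B,B^\flat)/4t. \tag{3}$$

It follows that $L_n(t):=\min_BF_{n,t}(B)$ converges to $L(t):=\min_\nu F_t(\nu)$. The set $\mathcal M_t$ of minimizers of $F_t$ is a nonempty compact set of laws on $[a_-,a_+]$.

**Theorem 1.** *For every $D>0$,*

$$R_n(D)\to R(D):=\sup_{t>0}\Big[L(t)-\frac D{4t}\Big]. \tag{4}$$

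*If $D<D_{\max}$, the supremum is attained. For any maximizer $t$ and any sequence optimal at $D$, the $W_2$ distance from $\operatorname{sp}B_n$ to $\mathcal M_t$ then tends to zero in probability.*

*Proof.* Consider first the source $A_0$. For any joint law, the Gibbs variational inequality gives

$$n^{-2}I(A_0;B)+\frac1{4t}\mathbb E\,\Delta(A_0,B)\ge\mathbb E\,F_{n,t}(B)\ge L_n(t). \tag{5}$$

To attain equality, take an independent Haar rotation $B$ of a minimizer, and reweight the pair by $\exp(-\frac n{4t}\|A_0-B\|_F^2)$. By invariance, this changes neither marginal. Convex duality now shows that the normalized rate-distortion function of $A_0$ is $R_n^0(D)=\sup_t[L_n(t)-D/4t]$.

As a function of $s=1/4t$, $L_n$ is concave and lies between $0$ and $Cs$. These functions are therefore uniformly Lipschitz. The Gaussian upper bound on rate shows that $R_n^0(D/2)$ is bounded, and $L_n\le R_n^0(D/2)+sD/2$. So the supremum may be restricted to a fixed interval $0\le s\le s_0$. Hence $R_n^0\to R$. The limit is convex, and so continuous.

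Couple $A$ and $A_0$ so that they share their ordered eigenvectors. Then $\mathbb E\,\Delta(A,A_0)\to0$. A channel for either source can be composed with this coupling. This does not increase information, and it changes the root mean distortion by $o(1)$. This proves (4).

Next, let $A_0'$ and $B'$ be obtained by subtracting $n^{-1}\sum a_i$ times the identity from $A_0$ and $B$. Concentration on the special orthogonal group [18, §4.4] gives $\mathcal S_n(A_0',B'/2t)\le C\|B'\|_F^2/(nt^2)$. So $L(t)\ge D_{\max}/4t$ for large $t$. If $D<D_{\max}$, it follows that $R(D)>0$ and that the supremum is attained at some $s>0$.

For a maximizing $t$ and an optimal sequence, (5) gives $\mathbb E\,F_{n,t}(B_n)\le L_n(t)+o(1)$. By (3), both $\Delta(B_n,B_n^\flat)$ and $F_{n,t}(B_n^\flat)-L_n(t)$ tend to zero in mean. Uniform convergence and compactness finish the proof. ∎

This proof, like that of the next lemma, applies to any compactly supported $\mu$.

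### 4.2 Low Distortion

The Shannon lower bound takes the form

$$R_{lb}(D)=\sup_{t>0}\Big[\ell(t)-\frac D{4t}\Big]=\tfrac12\Sigma(\mu)+\tfrac18-\tfrac14\log D.$$

The next lemma uses the change of measure of [9].

**Lemma 1.** *We have $F_t(\nu)\ge\ell(t)$, with equality if and only if $\mu=\nu\boxplus\sigma_t$.*

*Proof.* Take bounded $B_n$ with $\operatorname{sp}B_n\to\nu$. Relative to the law of $Z_t$, the density of $OB_nO^T+Z_t$ at $M$ is

$$\exp\Big(n^2\mathcal S_n(M,B_n/2t)-\frac n{4t}\|B_n\|_F^2\Big).$$

By (1) and (F4), as $n\to\infty$ and then $\epsilon\to0$,

$$n^{-2}\log\mathbb P\{W_1(\operatorname{sp}(OB_nO^T+Z_t),\mu)<\epsilon\}\to\ell(t)-F_t(\nu).$$

By (F2), this limit is zero if $\mu=\nu\boxplus\sigma_t$, and negative otherwise. ∎

Define the *critical distortion*

$$D_c=\max_{s\ge0}\ s^2\Big(c\int\frac{\lambda^2\,dH(\lambda)}{(\lambda+s)^2}-1\Big). \tag{6}$$

It satisfies $D_c<D_{\max}$, and it is positive exactly when $c>1$.

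**Lemma 2.** *Let $t>0$. A compactly supported law $\nu_t$ with $\mu=\nu_t\boxplus\sigma_t$ exists if and only if $t\le D_c$. It is then unique and has a bounded density.*

*Proof.* The inverse Cauchy transform of $\nu_t$ must be $K(w)=K_\mu(w)-tw$. This gives uniqueness.

Suppose $t>D_c$. By (2) and (6), $K'(-1/s)<0$ for every $s>0$. So $K$ maps $(-\infty,0)$ bijectively onto $\mathbb R$, with a real-analytic inverse. If $\nu_t$ existed, this inverse would continue $g_{\nu_t}$ analytically through the left endpoint of its support, with real values on the real axis. Stieltjes inversion would give no mass near that endpoint, a contradiction.

Suppose $t\le D_c$. Let $s>0$ attain (6), and put $\Omega=\{|w|<1/s,\ \operatorname{Im}w<0\}$. We have

$$\operatorname{Im}K(w)=\operatorname{Im}w\,\Big(c\int\frac{\lambda^2\,dH(\lambda)}{|1-\lambda w|^2}-\frac1{|w|^2}-t\Big).$$

On the circular part of $\partial\Omega$ this is nonpositive, because $|1-\lambda w|\le1+\lambda/s$. Throughout $\Omega$ it is at most $|\operatorname{Im}w|(|w|^{-2}+t)$. Also, $K$ has a pole at zero.

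Thus, when $z$ ranges over a compact subset of the upper half-plane, the solutions of $K(w)=z$ in $\Omega$ stay in a compact subset of $\Omega$. Their number is therefore independent of $z$. For $z=iy$ with $y$ large, every solution is near the simple pole at zero, so there is exactly one.

This solution $w(z)$ is analytic, maps the upper half-plane to the lower one, and extends analytically to infinity with $w(z)\sim1/z$. It is therefore the Cauchy transform of a compactly supported law. Since $|w(z)|<1/s$, that law has a bounded density. ∎

**Theorem 2.** *If $0<D\le D_c$, then*

$$R(D)=\tfrac12\Sigma(\mu)+\tfrac18-\tfrac14\log D, \tag{7}$$

*and every optimal sequence satisfies $\operatorname{sp}B_n\to\nu_D$ in probability. If $D_c<D<D_{\max}$, then $R(D)>R_{lb}(D)$, and every maximizer in (4) satisfies $t>D_c$.*

*Proof.* By Lemmas 1 and 2, $L(t)=\ell(t)$ for $t\le D_c$, and $L(t)>\ell(t)$ for $t>D_c$.

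If $D<D_c$, then $t=D$ is a local maximizer in (4). It is a global maximizer by concavity in $1/t$. Continuity extends this to $D=D_c$. Since $\mathcal M_D=\{\nu_D\}$, Theorem 1 identifies the spectrum.

If $D>D_c$, then $R(D)\ge L(D)-\frac14>R_{lb}(D)$. Any $t\le D_c$ gives a value of at most $R_{lb}(D)$, so it is not a maximizer. ∎

For finite $n$, the matrix $A$ cannot contain an independent additive component $Z_t$, because $A$ is positive semidefinite. Theorem 2 shows that it nevertheless behaves asymptotically as if it contained one for every $t\le D_c$.

The same argument gives the constant sought in [4], in the proportional regime.

**Corollary 1.** *As $D\to0$, $R(D)\sim\frac14\big(1-(1-c)_+^2\big)\log(1/D)$. For $d<n$, the total rate thus has leading coefficient $d(2n-d)/4$.*

*Proof.* Let $\mu^t=\mu\boxplus\sigma_t$, with corresponding functions $R^t$ and $R^t_{lb}$. As above, $R^t\ge R^t_{lb}$, with equality for $D\le t$. Since $W_2(\mu,\mu^t)\le\sqrt t$, the coupling in Theorem 1 gives

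$$R(4t)\le R^t_{lb}(t),\qquad R(t)\ge R^t_{lb}(4t).$$

It remains to show that $\Sigma(\mu^t)/\log\sqrt t\to p^2$, where $p=(1-c)_+$. This is Voiculescu's computation of free entropy dimension [13], which we recall.

For fixed $k$, the law $\mu^t$ has mass at least $p-k^{-2}$ within $k\sqrt t$ of zero. So $\Sigma(\mu^t)\le(p-k^{-2})_+^2\log\sqrt t+O(1)$. For fixed $\delta$, the density bound in (F1) gives

$$\Sigma(\mu^t)\ge(\mu^t\otimes\mu^t)\{|a-a'|\le\delta\}\,\log\sqrt t-O(1).$$

Let $t\to0$, and then let $k\to\infty$ and $\delta\to0$. ∎

### 4.3 High Distortion

Fix $t>D_c$ and $\nu\in\mathcal M_t$. By Lemma 2, $\mu\ne\nu\boxplus\sigma_t$. We will show that if $\nu$ is too spread out, these two laws have the same moments.

Define polynomials by

$$q_0=1,\qquad q_{k+1}(b)=b\,q_k(b)+t\,\mathcal D_\nu q_k(b). \tag{8}$$

The $k$-th moment of $\nu\boxplus\sigma_t$ is $\int q_k\,d\nu$. To see this, take $z$ large and solve $z=\zeta+tg_\nu(\zeta)$ with $\zeta\sim z$. Then $g_{\nu\boxplus\sigma_t}(z)=g_\nu(\zeta)$. The function $f(b)=1/(\zeta-b)$ satisfies $(z-b)f-1=t\mathcal D_\nu f$, so $f=\sum_kq_kz^{-k-1}$.

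Let $B=\operatorname{diag}(b_i)$ consist of quantiles of $\nu$. Then $\epsilon_n:=F_{n,t}(B)-L_n(t)\to0$. Write $\mathbb E_*$ for expectation under the Haar measure reweighted by $\exp(\frac n{2t}\operatorname{tr}A_0B)$. Optimality enters only through the next lemma.

**Lemma 3.** *For every linear space $V$ of symmetric matrices,*

$$n^{-1}\mathbb E_*\|\operatorname{proj}_V(A_0-B)\|_F^2\le8t\,(\epsilon_n+n^{-2}\dim V).$$

*Proof.* For every $S\in V$, the inequality $F_{n,t}(B+S)\ge L_n(t)$ reads

$$\mathbb E_*\exp\Big(\frac n{4t}\big(2\operatorname{tr}S(A_0-B)-\|S\|_F^2\big)\Big)\le e^{n^2\epsilon_n}.$$

Average over $S\in V$ with density proportional to $\exp(-\frac n{4t}\|S\|_F^2)$. This gives

$$\mathbb E_*\exp\Big(\frac n{8t}\|\operatorname{proj}_V(A_0-B)\|_F^2\Big)\le2^{\dim V/2}e^{n^2\epsilon_n}.$$

Now apply Jensen's inequality. ∎

We also need integration by parts on the orthogonal group, in the style of Schwinger–Dyson equations. Work in the eigenbasis of either one of $A_0$ and $B$. That matrix becomes $U=\operatorname{diag}(u_i)$. The other becomes a random matrix $M$ with fixed spectrum and weight $\exp(\frac n{2t}\operatorname{tr}UM)$.

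**Lemma 4.** *Let $N=h(M)$ for a fixed polynomial $h$.*

*(a) If $u_i\ne u_j$, then $\displaystyle\mathbb E_*[M_{ij}N_{ij}]=\frac tn\,\frac{\mathbb E_*[N_{ii}-N_{jj}]}{u_i-u_j}$.*

*(b) $\displaystyle n^{-2}\sum_{u_i>u_j}\mathbb E_*(M_{jj}-M_{ii})_+^2=O(1/n)$.*

*(c) Let $\kappa_{ij}$ be bounded numbers that vanish unless $|u_i-u_j|\ge1/(Cn)$. Suppose that the numbers $\chi_i=n^{-1}\sum_{j\ne i}(\kappa_{ij}+\kappa_{ji})/(u_i-u_j)$ are bounded. Then*

$$\Xi=\frac1n\sum_{i\ne j}\kappa_{ij}M_{ij}N_{ij}-\frac tn\sum_i\chi_iN_{ii}$$

*satisfies $\mathbb E_*\Xi^2=O(1/n)$.*

*Proof.* Let $\partial_{ij}$ be the derivative along $M\mapsto e^{sE}Me^{-sE}$, where $E=e_je_i^T-e_ie_j^T$. Then

$$\partial_{ij}N_{ij}=N_{ii}-N_{jj},\qquad \partial_{ij}M_{ii}=-2M_{ij},\qquad\partial_{ij}M_{jj}=2M_{ij}.$$

For Lipschitz $\Phi$, invariance of the Haar measure gives

$$\mathbb E_*\partial_{ij}\Phi=\frac nt(u_i-u_j)\,\mathbb E_*[M_{ij}\Phi].$$

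Taking $\Phi=N_{ij}$ proves (a). For $u_i>u_j$, take $\Phi=M_{ij}\min(M_{ii}-M_{jj},0)$. The right side is nonpositive, so $\mathbb E_*(M_{jj}-M_{ii})_+^2\le4\mathbb E_*M_{ij}^2$. Summing proves (b).

For (c), take $\Phi=N_{ij}\Xi$ and sum to obtain

$$\mathbb E_*\Xi^2=\frac t{n^2}\sum_{i\ne j}\frac{\kappa_{ij}}{u_i-u_j}\,\mathbb E_*[N_{ij}\,\partial_{ij}\Xi].$$

Along any antisymmetric $E$, the derivatives of $M$ and $N$ have Frobenius norm $O(\|E\|_F)$. Since $\|M\|_F$ and $\|N\|_F$ are $O(\sqrt n)$, the derivative of $\Xi$ is $O(n^{-1/2}\|E\|_F)$. Hence $\sum(\partial_{ij}\Xi)^2=O(1/n)$. By Cauchy–Schwarz, the display is $O(n^{-2}\cdot n\cdot n^{1/2}\cdot n^{-1/2})$. ∎

**Theorem 3.** *For every $c$, every $H$ and every $t>D_c$, each $\nu\in\mathcal M_t$ has an atom.*

*Proof.* Suppose $\nu$ has no atom, and take $U=B$. We prove by induction that

$$\frac1n\sum_i\mathbb E_*(M^k)_{ii}\,\delta_{b_i}\to q_k\,d\nu\quad\text{weakly}. \tag{9}$$

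The case $k=0$ is clear. Put $N=M^k$, and let $f$ be continuous. Choose a continuous $\eta:\mathbb R\to[0,1]$ that vanishes on $[-\delta,\delta]$ and equals one outside $[-2\delta,2\delta]$. With $\eta_{ij}=\eta(b_i-b_j)$,

$$(M^{k+1})_{ii}=b_iN_{ii}+\sum_j\eta_{ij}M_{ij}N_{ij}+\sum_j(1-\eta_{ij})(M-B)_{ij}N_{ij}.$$

Multiply by $f(b_i)/n$, sum over $i$, and take expectations. The first term tends to $\int f(b)\,b\,q_k(b)\,d\nu$. By Lemma 4(a) and the induction hypothesis, the second tends to

$$t\iint f(b)\,\eta(b-b')\frac{q_k(b)-q_k(b')}{b-b'}\,d\nu(b)\,d\nu(b').$$

For the third, apply Cauchy–Schwarz and Lemma 3, with $V$ the matrices supported on $\{|b_i-b_j|\le2\delta\}$. The limit superior of its absolute value is at most $C\sqrt{(\nu\otimes\nu)\{|b-b'|\le2\delta\}}$.

Since $\nu$ has no atom, letting $\delta\to0$ proves (9) for $k+1$. The total masses in (9) give $\int a^kd\mu=\int q_k\,d\nu$. So $\mu=\nu\boxplus\sigma_t$, a contradiction. ∎

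When the spectrum of the source is connected, the whole of $\nu$ is discrete.

**Theorem 4.** *Assume one of the following:*

- *$c>1$, and the density $\rho$ of $\mu$ is positive on $J=(a_-,a_+)$;*
- *$Q$ is the identity and $c\ge1$.*

*Let $t>D_c$ and $\nu\in\mathcal M_t$. Then the support of $\nu$ has no accumulation point, except possibly its minimum and its maximum. In particular, $\nu$ is purely atomic.*

*Proof.* Write $g_\mu(a)$ for the boundary value from above. For $c>1$, Lemma 2 and (F1) show that $g_\mu$ is continuous on $\bar J$ and real at its endpoints, and that $\rho$ is analytic on $J$. White data with $c>1$ satisfy the first assumption. The only other case is white data with $c=1$, where $J=(0,4)$ and $g_\mu(a)=\frac12-\frac i2\sqrt{(4-a)/a}$. In all cases $\operatorname{Re}g_\mu$ is bounded on $J$.

*Step 1: the overlap of eigenvectors.* Take $U=\operatorname{diag}(a_i)$, and write $M=O\operatorname{diag}(b_j)O^T$ with $O$ drawn from the reweighted law. Consider the probability measure

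$$\Pi_n=\frac1n\sum_{i,j}O_{ij}^2\,\delta_{(a_i,\,M_{ii},\,b_j)}$$

on triples $(a,y,b)$. For $\varphi\in C_c^\infty(J)$, apply Lemma 4(c) with $\kappa_{ij}=\varphi(a_i)$ for $j\ne i$. The quantile function of $\mu$ is smooth with positive derivative in the interior, so the spacing condition holds. Moreover, uniformly in $i$,

$$\chi_i=2\varphi(a_i)\operatorname{Re}g_\mu(a_i)-\mathcal D_\mu\varphi(a_i)+o(1).$$

Indeed, in $n^{-1}\sum_{j\ne i}(a_i-a_j)^{-1}$, the terms $j=i\pm k$ with $k\le\delta n$ contribute $O(\delta)$ when paired. The others form a Riemann sum for the principal value integral. Also,

$$\frac1n\sum_{i\ne j}\varphi(a_i)M_{ij}N_{ij}=\int\varphi(a)(b-y)h(b)\,d\Pi_n.$$

Lemma 3, applied to the matrices diagonal in the eigenbasis of $B$, shows that $\int(a-b)h(b)\,d\Pi_n\to0$ in mean square.

Let $h$ range over the monomials, and $\varphi$ over a countable $C^1$-dense subset of $C_c^\infty(J)$. By a diagonal argument, choose deterministic rotations along which the last integrals, all the variables $\Xi$, and the sum in Lemma 4(b) tend to zero. Let $\Pi$ be a subsequential limit of $\Pi_n$.

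By Lemma 4(b), the support of the $(a,y)$ marginal of $\Pi$ is a monotone set. Since $\mu$ has no atom, $y=\beta(a)$ almost surely, for a bounded nondecreasing function $\beta$. Let $\mu_b$ be the conditional law of $a$ given $b$, so that $\int\mu_b\,d\nu(b)=\mu$. For $\nu$-almost every $b$ we have

$$\int a\,d\mu_b(a)=b, \tag{10}$$

$$\int(\beta+2t\operatorname{Re}g_\mu-b)\,\varphi\,d\mu_b=t\int\mathcal D_\mu\varphi\,d\mu_b\qquad\text{for all }\varphi\in C_c^\infty(J). \tag{11}$$

*Step 2: solving (11).* Let $\gamma_b$ be the Cauchy transform of $\mu_b$. For $a\in J$, define

$$\omega(a)=\beta(a)+t\,\overline{g_\mu(a)},\qquad\theta_b(a)=\arg(\omega(a)-b).$$

Since $\operatorname{Im}\omega=\pi t\rho>0$, we have $\theta_b\in(0,\pi)$.

The real distribution $\varphi\mapsto\int\mathcal D_\mu\varphi\,d\mu_b$ has Cauchy transform $g_\mu\gamma_b$. By (11), $tg_\mu\gamma_b$ differs from the Cauchy transform of $(\beta+2t\operatorname{Re}g_\mu-b)\mathbf 1_J\,\mu_b$ by a function that is analytic and real on $J$. Taking imaginary boundary values gives

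$$\operatorname{Im}\big[(\omega(a)-b)\,\gamma_b(a+i0)\big]=0\quad\text{for almost every }a\in J.$$

The boundary values of $\gamma_b$ are almost everywhere finite and nonzero, with nonpositive imaginary part. Hence

$$\gamma_b(a+i0)=\frac{r_b(a)}{\omega(a)-b},\qquad r_b(a)>0. \tag{12}$$

The function $\log[(z-a_-)\gamma_b(z)]$ vanishes at infinity. Its imaginary part is bounded, with boundary values $-\theta_b\mathbf 1_J$. We obtain the exponential representation (cf. [22])

$$\gamma_b(z)=\frac1{z-a_-}\exp\Big(\frac1\pi\int_J\frac{\theta_b(a)}{z-a}\,da\Big). \tag{13}$$

Now use (13) to define $\gamma_b$ for *every* real $b$. Its argument on the upper half-plane lies in $(-\pi,0)$, so it is the Cauchy transform of a probability law $\mu_b$ on $\bar J$. It still satisfies (12). The moments $m_k(b)$ of $\mu_b$ are continuous in $b$ by dominated convergence, and

$$m_1(b)=a_-+\frac1\pi\int_J\theta_b(a)\,da.$$

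*Step 3: analyticity.* As $a\to a_\pm$, the function $\omega(a)$ has real limits $v_\pm$. The one exception is the left endpoint when $c=1$, where $|\omega(a)|\to\infty$. There we put $v_-=-\infty$.

If $b>v_+$, then $\theta_b(a)\to\pi$ as $a\uparrow a_+$, and (13) gives $\gamma_b(x)\to\infty$ as $x\downarrow a_+$. But $\int\gamma_b(x)\,d\nu(b)=g_\mu(x)$ stays bounded. By Fatou's lemma, $\nu$ has no mass above $v_+$. Similarly, if $b<v_-$, then $\theta_b(a)\to0$ as $a\downarrow a_-$, and $\gamma_b(x)\to-\infty$ as $x\uparrow a_-$. Thus $\nu$ is supported on the closure of $J'=(v_-,v_+)$.

Every point of $J'$ has positive distance from $\omega(J)$. Near such a point, $\theta_b(a)$ extends analytically in $b$, with a bound uniform in $a$. So $m_1$ is real-analytic on $J'$.

*Step 4: a recursion in $b$.* Fix $b\in J'$ that is not an atom of $\nu$. We claim that

$$m_{k+1}(b)=m_1(b)\,m_k(b)+t\,\mathcal D_\nu m_k(b). \tag{14}$$

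For $b'\ne b$, consider

$$f(z)=z-m_1(b)-\frac1{\gamma_b(z)},\qquad f_{b'}(z)=\frac{\gamma_{b'}(z)/\gamma_b(z)-1}{b'-b}.$$

Both are Cauchy transforms of finite positive measures on $\bar J$. For $f$, this is the Nevanlinna representation of $1/\gamma_b$. For $f_{b'}$, it follows from (13), since $\theta_{b'}-\theta_b$ has the sign of $b'-b$ and modulus less than $\pi$. The mass of the latter measure is $(m_1(b')-m_1(b))/(b'-b)$, which is bounded in $b'$.

These measures have no mass at $a_\pm$, for $\nu$-almost every $b'$. Indeed, $|\gamma_b(x)|$ is bounded below as real $x$ approaches $\bar J$ from outside. Also $\mu_{b'}\{a_\pm\}=0$ for $\nu$-almost every $b'$, since $\mu$ has no atom.

Inside $J$, these measures and $\mu_{b'}$ are absolutely continuous, by the following standard argument [22]. On a compact subinterval, each of the phases $-\theta_b$, $\theta_{b'}-\theta_b$ and $\theta_{b'}$ ranges over an interval of length less than $\pi$. Subtract the midpoint of that range. Up to a locally bounded factor, the corresponding exponential is then an analytic function $e$ with $|\arg e|\le\alpha<\pi/2$. Choose $p>1$ with $p\alpha<\pi/2$. Then $|e|^p\le C\operatorname{Re}(e^p)$, and the right side is a positive harmonic function. This gives local $L^p$ bounds on horizontal lines, uniformly up to the real axis, which excludes a singular part.

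We may therefore compare densities. By (12) and the identity $\frac{\omega-b}{\omega-b'}=1+\frac{b'-b}{\omega-b'}$,

$$-\operatorname{Im}f(a+i0)=\frac{\pi t\rho(a)}{r_b(a)},\qquad-\operatorname{Im}f_{b'}(a+i0)=\frac{-\operatorname{Im}\gamma_{b'}(a+i0)}{r_b(a)}.$$

Since $\int\mu_{b'}\,d\nu(b')=\mu$, the last numerator has $\nu$-integral $\pi\rho(a)$ for almost every $a$. Thus $f=t\int f_{b'}\,d\nu(b')$. Multiplying by $\gamma_b$ gives

$$(z-m_1(b))\,\gamma_b(z)-1=t\int\frac{\gamma_b(z)-\gamma_{b'}(z)}{b-b'}\,d\nu(b').$$

Expanding at infinity proves (14).

*Step 5: conclusion.* By (10) and continuity, $m_1(b)=b$ on the support of $\nu$. Suppose the support has an accumulation point other than its minimum and maximum. That point lies in $J'$, so analyticity gives $m_1(b)=b$ on all of $J'$.

Now (14) is the recursion (8). If $m_k=q_k$ on the closure of $J'$, then $m_{k+1}=q_{k+1}$ at every non-atom in $J'$, and hence on the closure by continuity. By induction,

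$$\int a^k\,d\mu=\int m_k\,d\nu=\int q_k\,d\nu\quad\text{for all }k.$$

So $\mu=\nu\boxplus\sigma_t$, which contradicts Lemma 2. ∎

Theorems 1–3 show that, for every covariance in our model, the limiting spectrum of an optimal reconstruction has an atom exactly when $D>D_c$. Under the assumptions of Theorem 4, it is purely atomic for all $D_c<D<D_{\max}$, however close $D$ is to $D_c$.

This is not a saving on the cost of eigenvalues. All of them can be sent to any fixed precision with $O(n)$ nats, while the total rate is of order $n^2$. The saving is on eigenvectors, since no basis is needed inside an eigenspace.

## 5 Consequences for Distributed Learning of GPs

### 5.1 Quantized Points

The optimal test channel of [1] produces a matrix $\hat X$ with i.i.d. centered Gaussian columns. A receiver would naturally estimate $A$ by

$$B=\frac1n\hat X^TT\hat X+\alpha\,\mathrm{Id}, \tag{15}$$

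with a deterministic symmetric matrix $T$ and a scalar $\alpha$. We take these, and the covariance of the columns, to be bounded.

**Corollary 2.** *No sequence of the form (15) is optimal at any $0<D\le D_c$. Under the assumptions of Theorem 4, none is optimal at any $0<D<D_{\max}$. This holds even though the sequence is charged only $I(A;B)$.*

*Proof.* Along a subsequence, $\operatorname{sp}B$ converges to a translate of a law of the form (2), with $H$ replaced by a compactly supported law $\hat H$ on $\mathbb R$. Its free cumulants of order $2,3,\dots$ are the moments of the positive measure $c\lambda^2d\hat H$.

For $\nu_D$, they are the moments of $c\lambda^2dH-D\delta_0$, which has negative mass at zero. Compactly supported signed measures are determined by their moments, so the two laws differ. Theorem 2 gives the first claim.

The limit law is also freely infinitely divisible, so it has at most one atom [16, Theorem 3.6]. By Theorem 4, optimality at $D>D_c$ would make it a point mass. The distortion would then be at least $D_{\max}-o(1)$. ∎

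Thus the scheme that is optimal for the cross block is strictly suboptimal for the diagonal block.

### 5.2 The Squared Exponential Kernel

The experiments of [1] also use the squared exponential kernel. Take $G_{ij}=\exp(-\|x_i-x_j\|^2/(hn))$, with $h>0$ fixed. Put $\bar a=\operatorname{tr}Q/n$, $u_i=e^{-A_{ii}/h}$ and $\alpha=(2/h)e^{-2\bar a/h}$.

The variables $A_{ii}-\bar a$, and $A_{ij}$ for $i\ne j$, are $O(n^{-1/2})$ in every $L^p$. A Taylor expansion, as in El Karoui [23], gives

$$\mathbb E\,\Delta\big(G,\ uu^T+\alpha A+\alpha'\,\mathrm{Id}\big)=O(1/n)$$

for a deterministic scalar $\alpha'$. Sending $u$ to precision $1/n$ costs $O(n\log n)$ nats. So a reconstruction of either $G$ or $A$ yields one of the other at negligible cost. The limiting rate-distortion function of $G$ is therefore $R(D/\alpha^2)$, with $\alpha$ replaced by its limit.

## 6 Examples

Let $Q$ be the identity and $c>1$. The maximum in (6) is attained at $s=c^{1/3}-1$, so

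$$D_c=(c^{1/3}-1)^3.$$

Multiplying by $n$ gives the error per entry stated in the abstract. For this law [24],

$$\Sigma(\mu)=\tfrac12\big[c-2+\log c+(c-1)^2\log(1-1/c)\big].$$

Hence, for $D\le D_c$,

$$R(D)=\frac14\Big[\log\frac cD+c-\frac32+(c-1)^2\log\Big(1-\frac1c\Big)\Big].$$

The table evaluates these formulas at the transition. At every positive rate below the one listed, the optimal spectrum is purely atomic.

| $d/n$ | Relative distortion $D_c/D_{\max}$ | Bits per distinct entry, $2R(D_c)/\log2$ |
|---|---|---|
| 2 | 0.0088 | 3.28 |
| 8 | 0.125 | 1.47 |
| 27 | 0.296 | 0.87 |
| 1000 | 0.729 | 0.23 |

For $d=n$ we have $D_c=0$, so the optimal spectrum is purely atomic at every rate.

## 7 Conclusion

We determined the limiting rate-distortion function of a Gaussian gram matrix and the exact distortion at which the Shannon lower bound stops being tight. Below that distortion, the optimal reconstruction is a free deconvolution of the source. Above it, a positive fraction of its eigenvalues coincide in the limit. When $d>n$ and the spectral density of the source is positive on a single interval, the whole spectrum is discrete.

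Some questions remain open. Above $D_c$ the rate is given by the variational formula (4), and we have no closed form for it. We have not shown that the number of atoms is finite. For $d<n$, or for a disconnected spectrum, we proved only that an atom exists. Finally, the optimal codes here are not computationally efficient.
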